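\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\SupFDR}{\mathrm{SupFDR}}

\title{Uniformly Improved False Discovery Rate Control in Ordered Sequential
Testing: Admissible and Sharply Calibrated Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider hypotheses that are decided one at a time, irrevocably, in an
order fixed in advance. Grandhi, Guo, Loh and Sarkar (2026) proved false
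discovery rate (FDR) control at fixed times for a position-dependent rule
under independence, and for fallback rules under positive and arbitrary
dependence. We improve each of these three rules uniformly, by explicit
procedures that control the expected maximum of the false discovery
proportion over time. The first procedure needs only conditionally valid
$p$-values and is admissible: no further rejection can be added without
losing control at stopping times. The second is valid under history-based
positive regression dependence and, for nonincreasing weights, is also a
uniform improvement of LOND. Versions of both apply when the horizon is
unknown. Under arbitrary dependence we prove an attainable bound for a class
of fallback rules. It shows that a constant below two can replace the
harmonic correction for nonincreasing weights, and it yields a rule that
contains conventional fallback.
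\end{abstract}

\section{Introduction}

In a platform trial or a staged screening program, hypotheses come up for
decision in an order settled beforehand. Each must be decided before the
evidence on its successors is seen, and one failure to reject is rarely a
reason to abandon the rest. The false discovery rate (FDR) is a natural
criterion for such studies, but the procedures of \citet{BH} and \citet{BY}
need all $p$-values at once.

Two lines of work respect the order. Fallback procedures pass the level of a
rejected hypothesis to its successor and control the family-wise error rate
\citep{Wiens,TR}, and \citet{Lynch} developed fixed-sequence procedures for
the FDR. Online procedures such as alpha-investing, LOND, LORD and SAFFRON
raise their thresholds as discoveries accumulate \citep{FS,JM15,JM18,SAFFRON}.

\citet{GGLS} joined these ideas for a family of known size. Their Theorem~1
treats a position-dependent rejection-count rule under independence. Their
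Theorems~3 and~4 treat a fallback rule under history-based positive
regression dependence (PRDS) and, after a harmonic correction, under
arbitrary dependence. The guarantees hold at deterministic times. The authors
leave open data-dependent stopping and unknown horizons. They also ask
whether the correction can be sharpened, since the corrected rule was less
powerful than conventional fallback in their simulations.

In this paper we strengthen all three theorems and address these questions.
Every guarantee below bounds the expected maximum of the false discovery
proportion, and so holds under any stopping rule.

For generalized fixed-sequence testing, we weaken independence to
conditional validity and enlarge the position-dependent thresholds. With $m$
hypotheses, the enlargement can be of order $\sqrt m$. The resulting
procedure is admissible, so it has no further uniform improvement.

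For fallback testing under PRDS, we add a term that rewards discoveries made
before the current run of rejections. The enlarged rule is valid for all
weights. For nonincreasing weights it contains both the earlier fallback rule
and LOND, each at the full nominal level. We know of no earlier irrevocable
rule that uniformly improves LOND under PRDS. Under arbitrary dependence, we
show that the correction can be attached to the position where an allocation
originates. This gives larger thresholds and an attainable error bound.

Section~\ref{s:setup} fixes notation and describes the closest work.
Sections~\ref{s:gfs} and~\ref{s:fb} present the two classes of procedures,
and Section~\ref{s:disc} states their limitations. The appendices contain the
proofs.

\section{Problem Formulation and Related Work}
\label{s:setup}

\subsection{Ordered testing framework}

Hypotheses $H_1,\ldots,H_m$ have $p$-values $P_1,\ldots,P_m\in[0,1]$. The set
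$I_0$ of true nulls is fixed and unknown. Put
$\mathcal F_i=\sigma(P_1,\ldots,P_i)$. A procedure is \emph{sequential} if
each decision $D_i\in\{0,1\}$ is a measurable function of $P_1,\ldots,P_i$.
Our procedures take
\[
D_i=\ind\{T_i>0,\ P_i\le T_i\},
\]
where the threshold $T_i\ge0$ is predictable, that is,
$\mathcal F_{i-1}$-measurable. A threshold above one acts like a threshold of
one, so we do not truncate.

\subsection{Notation and error criteria}

Among the first $i$ decisions, let $R_i$, $V_i$ and $S_i$ be the numbers of
rejections, false discoveries and true discoveries. Write $q_i=m-i+1$. Let
$\rho_i$ be the number of consecutive rejections immediately before position
$i$. Define
\[
\FDP(t)=\frac{V_t}{R_t\vee1},\qquad
\FDR=\E[\FDP(m)],\qquad
\SupFDR=\E\Bigl[\sup_t\FDP(t)\Bigr].
\]
The last criterion is due to \citet{XR}. A procedure controls a criterion if
its value is at most the nominal level $\alpha\in(0,1)$. SupFDR control gives
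$\E[\FDP(\tau)]\le\alpha$ for every data-dependent time $\tau$.

\subsection{Marginal validity and dependence conditions}

We always assume that $\Pr(P_i\le x)\le x$ for $i\in I_0$ and $x\ge0$.
Arbitrary dependence means that nothing more is assumed.

\begin{definition}[Conditional validity]
The $p$-values are conditionally valid if
$\Pr(P_i\le x\mid\mathcal F_{i-1})\le x$ almost surely for all $i\in I_0$ and
$x\ge0$.
\end{definition}

\begin{definition}[History-based PRDS; \citealp{GGLS}]
The $p$-values satisfy history-based PRDS if, for $i\in I_0$ and bounded,
measurable, coordinatewise nondecreasing $f$, the quantity
$\E[f(P_1,\ldots,P_{i-1})\mid P_i\le x]$ is nondecreasing in $x$ wherever it
is defined.
\end{definition}

Independence implies both conditions.

\subsection{Benchmark thresholds}

Fix weights $\omega_i\ge0$ that sum to one, and set
\[
a_i=\alpha\omega_i,\qquad
L_i=\sum_{j=i-\rho_i}^{i}a_j,\qquad
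h_n=\sum_{k=1}^n\frac1k,\qquad
c_i=1+h_m-h_{q_i}.
\]
Conventional fallback uses the threshold $L_i$, and LOND uses
$(R_{i-1}+1)a_i$. The position-dependent (PD), fallback (FB) and corrected
fallback (CFB) rules of \citet{GGLS} use
\[
T_i^{\rm PD}=\frac{(R_{i-1}+1)\alpha}{i\alpha+(m-R_{i-1})(1-\alpha)},\qquad
T_i^{\rm FB}=\Bigl(1+\frac{R_{i-1}}{q_i}\Bigr)L_i,\qquad
T_i^{\rm CFB}=\frac{T_i^{\rm FB}}{c_i}.
\]

One procedure \emph{contains} another if it makes all the rejections of the
other at every $p$-value vector. A rule is \emph{monotone} if each threshold
is a nondecreasing function of the preceding decisions. All five benchmarks
are monotone. By induction on $i$, a rule contains a monotone rule whenever
its thresholds are at least as large at every history that it can generate.
We use this fact without further comment.

\subsection{Technical connections with online testing}

\paragraph{Conditionally valid $p$-values.}
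SupLORD controls the SupFDR under conditional validity \citep{XR}. The pL-RAI
rule of \citet{eGAI} controls the FDR by requiring
$\sum_iT_i/(R_{i-1}+1)\le\alpha$. Our Theorem~\ref{thm:budget} recasts the
potential arguments of \citet{Lynch} and \citet{GGLS} as a submartingale with
a freely chosen budget. Paying for a test only when it fails to reject comes
from alpha-investing \citep{FS}. For the family-wise error rate, \citet{FBB}
divide levels by one minus the remaining budget and show that the event of
making some rejection cannot then be enlarged. Theorem~\ref{thm:adm} uses the
same two ideas for the FDR and for the whole rejection set.

\paragraph{Dependent $p$-values.}
LOND is valid under PRDS \citep{ZRJ}. The results of \citet{Fisher} for
LORD++ and SAFFRON require, in addition, a form of conditional validity.
Online BH improves LOND under PRDS but revises earlier non-rejections
\citep{FXR}. The improvements of \citet{XFR} and \citet{SCORE} operate on
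e-values or on $p$-values calibrated into e-values. \citet{Goeman} and
\citet{Anchor} improve the offline BH procedure under PRDS.

Our proof of Theorem~\ref{thm:prds} uses weights that depend on the unknown
null set. This device comes from e-closure. In particular,
\citet[Remark~3]{XFR} pool the allocations between consecutive nulls. The new
step is to hold part of each pool in reserve for later nulls.
Theorem~\ref{thm:arb} refines the first-false-rejection argument of
\citet{Lynch} and \citet{GGLS}, using the reshaping functions of \citet{BR}.

\section{Generalized Fixed-Sequence Procedures}
\label{s:gfs}

We first give a general class of valid procedures and then select an
admissible member that contains PD.

\subsection{Budget Procedures under Conditional Validity}

\begin{procedure}[Budget procedure]
\label{proc:budget}
Set $W_0=\alpha$. At position $i$, write $r=R_{i-1}$. Choose predictable
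numbers $0\le w_i^0\le w_i^1\le W_{i-1}$ and a predictable threshold with
\begin{equation}
0\le T_i\le\frac{(r+1)(W_{i-1}-w_i^0)}{1-w_i^0+r(w_i^1-w_i^0)}.
\label{eq:budget}
\end{equation}
Set $W_i=w_i^1$ if $H_i$ is rejected, and $W_i=w_i^0$ otherwise.
\end{procedure}

\begin{theorem}[SupFDR control under conditional validity]
\label{thm:budget}
For a finite or infinite sequence of conditionally valid $p$-values,
Procedure~\ref{proc:budget} has $\SupFDR\le\alpha$.
\end{theorem}

Appendix~\ref{app:gfs} contains the proof.

\begin{remark}[Existing rules covered]
\label{rem:covered}
If $w_i^0=w_i^1=W_{i-1}-\Delta_i$, the bound in \eqref{eq:budget} is
$(r+1)\Delta_i/(1-W_i)$. This is at least the threshold $(r+1)\Delta_i$ used
by LOND and pL-RAI. Taking $w_i^1=W_{i-1}$ and
$w_i^0=(W_{i-1}-\alpha/K)\vee0$ gives the rule of \citet[Theorem~4.2]{Lynch}
that stops at the $K$th non-rejection.

PD is also covered. Take $W_i=\alpha(m-i)/(m-R_i)$ for $i<m$, and $W_m=0$.
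With $q=q_i$ and $W=W_{i-1}$, we have $w_i^0=(1-1/q)W\le w_i^1\le W$, because
$q\le m-r$. The bound in \eqref{eq:budget} is therefore at least
\begin{equation}
\psi(W)=\frac{(r+1)W}{q(1-W)+(r+1)W},
\qquad\text{and}\qquad
\psi\Bigl(\frac{\alpha q}{m-r}\Bigr)=T_i^{\rm PD}.
\label{eq:psi}
\end{equation}
So PD itself controls the SupFDR without independence.
\end{remark}

\subsection{An Admissible Procedure}

The budget behind PD falls at every rejection that comes after a
non-rejection. The next procedure avoids this loss. It reduces the budget at
a rejection only when the remaining tests could not use it all.

\begin{procedure}[Exhaustive procedure]
\label{proc:adm}
Set $W_0=\alpha$. At position $i$, write $q=q_i$, $r=R_{i-1}$ and
$W=W_{i-1}$, and use
\[
T_i=\begin{cases}
\dfrac{(r+1)W}{q(1-W)+(r+1)W},& W\le\dfrac{q-1}{q+r},\\[10pt]
\dfrac{(q+r)W}{q^2-(q-1)(q+r)W},&\text{otherwise}.
\end{cases}
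\]
Set $W_i=\min\{W,(q-1)/(q+r)\}$ after a rejection, and $W_i=(1-1/q)W$ after a
non-rejection.
\end{procedure}

\begin{theorem}[Dominance, exactness and admissibility]
\label{thm:adm}
Procedure~\ref{proc:adm} has the following properties.
\begin{enumerate}
\item[(i)] It controls the SupFDR under conditional validity.
\item[(ii)] It contains PD. Its thresholds are strictly larger once some
non-rejection has been followed by a rejection.
\item[(iii)] Let $0\le s<m$. If the first $s$ hypotheses are false with
$p$-value zero, and the others are true with independent uniform $p$-values,
then $\FDR=\min\{\alpha,1-s/m\}$.
\item[(iv)] Let a sequential procedure contain it on $(0,1)^m$ and satisfy
$\E[\FDP(\tau)]\le\alpha$ for all stopping times $\tau$ under independence.
Then the two procedures agree at every point of $(0,1)^m$.
\end{enumerate}
The conclusion of (iv) also holds if the competitor instead controls the
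terminal FDR under conditional validity and never rejects at a $p$-value of
one.
\end{theorem}

The proof is in Appendix~\ref{app:gfs}. For each possible extra rejection, it
constructs a distribution with at most one false null under which the level
is already used up.

\begin{remark}[Size of the improvement]
Let $n=\lfloor\sqrt m\rfloor$, and suppose that $m-n$ non-rejections are
followed by $n-1$ rejections. Then $W_{m-1}=\alpha n/m$ and
$T_m=\alpha n^2/m\to\alpha$, whereas $T_m^{\rm PD}\sim\alpha/\sqrt m$.
\end{remark}

\section{Fallback-Type Procedures}
\label{s:fb}

\subsection{Fallback-Type Procedure under PRDS}

FB gives little credit for discoveries made before the current run. We
restore this credit through the running minimum
$\mu_i=\min\{a_1,\ldots,a_i\}$.

\begin{procedure}[Augmented fallback procedure]
\label{proc:prds}
At position $i$, use
\begin{equation}
T_i=\Bigl(1+\frac{R_{i-1}}{q_i}\Bigr)L_i
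+\Bigl(1-\frac1{q_i}\Bigr)(R_{i-1}-\rho_i)\,\mu_i.
\label{eq:aug}
\end{equation}
For an unknown or infinite horizon, with $\sum_ia_i\le\alpha$, use
\[
T_i^\infty=L_i+(R_{i-1}-\rho_i)\,\mu_i.
\]
\end{procedure}

\begin{theorem}[SupFDR control under history-based PRDS]
\label{thm:prds}
For all weights, both versions of Procedure~\ref{proc:prds} control the
SupFDR under history-based PRDS. The first contains FB, and the second
contains conventional fallback. If the weights are nonincreasing, both also
contain LOND with the same weights.
\end{theorem}

The proof is in Appendix~\ref{app:prds}. It bounds the FDP on every path by a
weighted sum of the ratios $D_i/T_i$ over the true nulls.

\begin{remark}[Equal weights]
For $\omega_i=1/m$, formula \eqref{eq:aug} becomes
\[
T_i=\frac\alpha m\,(R_{i-1}+1)\Bigl(1+\frac{\rho_i}{m-i+1}\Bigr).
\]
This exceeds the LOND threshold after every rejection. If $\rho_i=0$ and both
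$R_{i-1}$ and $q_i$ are of order $m$, it exceeds the FB threshold by a factor
of order $m$.
\end{remark}

\begin{remark}[A condition on the weights is needed]
For general weights, no valid procedure contains both FB and LOND. Take
$\alpha\le1/2$ and $\omega=(1/5,4/5,0)$. Let $H_1$ be false with $P_1=0$, and
let $H_2,H_3$ be true with $P_2=P_3=U$ uniform. History-based PRDS holds. FB
rejects all three hypotheses when $U\le1.5\alpha$, and LOND rejects $H_2$
when $U\le1.6\alpha$. A procedure containing both has
$\FDR\ge\frac23(1.5\alpha)+\frac12(0.1\alpha)>\alpha$.
\end{remark}

\subsection{Fallback-Type Procedures under Arbitrary Dependence}

The allocation of $H_j$ reaches $H_i$ only through $i-j$ rejections, and then
$q_i+R_{i-1}\ge q_j$. Its correction therefore needs to cover only the values
from $q_j$ to $m$.

\begin{procedure}[Fallback corrected at the origin]
\label{proc:arb}
For each $j$, fix a nondecreasing function
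$\beta_j:\{0,\ldots,m\}\to[0,\infty)$ with $\beta_j(k)=0$ for $k<q_j$. At
position $i$, use
\[
T_i=\frac1{q_i}\sum_{j=i-\rho_i}^{i}\beta_j(q_i+R_{i-1}).
\]
\end{procedure}

\begin{theorem}[An attainable bound under arbitrary dependence]
\label{thm:arb}
Put
\[
C_j=\sum_{k=1}^m\frac{\beta_j(k)-\beta_j(k-1)}{k},\qquad C=\sum_{j=1}^mC_j.
\]
Under arbitrary dependence, Procedure~\ref{proc:arb} has $\SupFDR\le C$.
Conversely, suppose that $\beta_j(q_j)>0$ for all $j$. For every $u$ with
$q_u\ge mC$, some marginally valid distribution gives
$\FDR\ge\sum_{j\le u}C_j$. In particular, the worst-case FDR is exactly $C$
when $mC\le1$.
\end{theorem}

\begin{corollary}[Explicit calibrations]
\label{cor:arb}
Each of the following rules controls the SupFDR under arbitrary dependence.
\begin{enumerate}
\item[(a)] $\displaystyle T_i=\Bigl(1+\frac{R_{i-1}}{q_i}\Bigr)
\sum_{j=i-\rho_i}^i\frac{a_j}{c_j}$. This rule contains CFB.
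\item[(b)] $\displaystyle T_i=\sum_{j=i-\rho_i}^i\frac{q_j}{q_i}\,a_j$. This
rule contains conventional fallback.
\item[(c)] $T_i=T_i^{\rm FB}/\bar c$, where $\bar c=\sum_j\omega_jc_j$. For
nonincreasing weights, $\bar c\le2-h_m/m$.
\item[(d)] $T_i=T_i^{\rm FB}/\kappa$, for any $\kappa\ge1$ with
$\kappa\ge1+\log(\kappa/\alpha)$.
\end{enumerate}
For positive weights and $m\alpha\le1$, the worst-case FDR of (a), (b) and
(c) equals $\alpha$. For positive nonincreasing weights and every $m$, the
worst-case FDR of (a) and (b) is at least $\alpha(1-\alpha)$.
\end{corollary}

Appendix~\ref{app:arb} proves both results.

\begin{remark}[Interpretation of the calibrations]
The divisor in CFB grows to $h_m\approx\log m$. Rule (c) replaces it by a
constant below two for nonincreasing weights. Rule (d) is free of both the
weights and the horizon, and $\kappa=5.75$ suffices at $\alpha=0.05$. These
two divisors can exceed $c_i$ at early positions, whereas (a) never loses to
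CFB. When $\omega_1=1$, rules (a) and (b) reduce to the fixed-sequence
procedure of \citet[Theorem~3.1]{Lynch}, whose thresholds CFB divides by
$c_i$.
\end{remark}

\citet{GGLS} note that taking the larger of the CFB and conventional
thresholds would need its own justification. None is possible in general, so
rules (a) and (b) cannot be merged either.

\begin{theorem}[No common improvement]
\label{thm:no}
Fix $\alpha$ and take equal weights. For all sufficiently large $m$, no
sequential procedure that contains both CFB and conventional fallback
controls the FDR under arbitrary dependence.
\end{theorem}

The counterexample is in Appendix~\ref{app:arb}.

\subsection{Illustration and Summary}

Table~\ref{tab:summary} evaluates the thresholds for $m=200$, $\alpha=0.05$
and equal weights. In history A, the rejections are at positions $1$--$20$
and $171$--$190$, and $H_{191}$ is tested next. In history B, they are at
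$1,6,\ldots,146$, and $H_{151}$ is tested next. Harmonic LOND divides the
LOND threshold by $h_i$ \citep{JM15}. The entries are values of the formulas,
not power estimates.

\begin{table}[htbp]
\centering
\caption{Thresholds, multiplied by $1000$, at two histories.}
\label{tab:summary}
\begin{tabular}{llrr}
\toprule
Assumption & Rule & History A & History B\\
\midrule
Conditional validity & PD & 12.69 & 9.17\\
 & Procedure~\ref{proc:adm} & 33.31 & 10.23\\
\midrule
History-based PRDS & LOND & 10.25 & 7.75\\
 & FB & 26.25 & 0.40\\
 & Procedure~\ref{proc:prds} & 30.75 & 7.75\\
\midrule
Arbitrary dependence & Harmonic LOND & 1.76 & 1.38\\
 & Conventional fallback & 5.25 & 0.25\\
 & CFB & 6.65 & 0.17\\
 & Corollary~\ref{cor:arb}(a) & 7.96 & 0.17\\
 & Corollary~\ref{cor:arb}(b) & 10.50 & 0.25\\
 & Corollary~\ref{cor:arb}(c) & 13.32 & 0.20\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusions}
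\label{s:disc}

The position-dependent rule and both fallback rules of \citet{GGLS} can be
enlarged while their guarantee is strengthened from fixed times to the
SupFDR. For the first rule, the enlargement is admissible and needs a weaker
assumption. Under PRDS and nonincreasing weights, one need not choose between
LOND and fallback. Under arbitrary dependence, the correction can be
sharpened, but a choice between improving CFB and improving conventional
fallback remains.

These results have limits. Admissibility does not mean greatest power at
every alternative, and we claim no dominance over LORD, SAFFRON or SupLORD.
We have not proved admissibility of Procedure~\ref{proc:adm} when only the
terminal FDR under independence is required, nor admissibility of the
fallback rules. Under arbitrary dependence, harmonic LOND and its
improvements \citep{XFR} can be better than fallback when rejections are
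scattered, as history B shows. Finally, we have not treated the left-tail
calibration of transformed $p$-values in Theorem~2 of \citet{GGLS}.

\appendix

\section{Auxiliary probability bounds}

Both lemmas are cases of \citet[Lemma~3.2]{BR}. We include the short proofs
and use the convention $0/0=0$.

\begin{lemma}[Arbitrary dependence]
\label{lem:arb}
Let $i\in I_0$, let $K$ be a random element of $\{1,\ldots,m\}$, and let
$0=s_0\le s_1\le\cdots\le s_m$ be constants. Then
\[
\E\Bigl[\frac{\ind\{P_i\le s_K\}}{K}\Bigr]\le\sum_{k=1}^m\frac{s_k-s_{k-1}}k.
\]
\end{lemma}

\begin{proof}
Put $d_k=1/k-1/(k+1)$ for $k<m$, and $d_m=1/m$. Since $\sum_{k\ge K}d_k=1/K$,
the integrand is at most $\sum_kd_k\ind\{P_i\le s_k\}$. Its expectation is at
most $\sum_kd_ks_k$, which equals the stated bound.
\end{proof}

\begin{lemma}[Positive dependence]
\label{lem:prds}
For a monotone rule under history-based PRDS, $\E[D_i/T_i]\le1$ for each
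$i\in I_0$.
\end{lemma}

\begin{proof}
By induction, all decisions and thresholds are nonincreasing in the
$p$-values. Let $t_1<\cdots<t_n$ be the possible values of $T_i$ with
$\Pr(P_i\le t_l)>0$. These are positive. Put
$g_l=\Pr(T_i\le t_l\mid P_i\le t_l)$ and $g_0=0$. The event
$\{T_i\le t_{l-1}\}$ is increasing in the preceding $p$-values, so PRDS gives
$\Pr(T_i=t_l\mid P_i\le t_l)\le g_l-g_{l-1}$ for $l\ge2$. The same bound is
trivial for $l=1$. By marginal validity,
\[
\E[D_i/T_i]\le\sum_{l=1}^n\Pr(T_i=t_l\mid P_i\le t_l)\le g_n\le1.\qedhere
\]
\end{proof}

\section{Proofs for the generalized fixed-sequence procedures}
\label{app:gfs}

\subsection{Proof of Theorem~\ref{thm:budget}}

Define
\[
\Pi_t=\prod_{i\le t,\ i\in I_0}\Bigl(1-\frac{D_i}{R_{i-1}+1}\Bigr),
\qquad Z_t=(1-W_t)\Pi_t.
\]
The quantity $1-\FDP(t)$ starts at one. It is unchanged by a non-rejection
and does not decrease at a true discovery. A false discovery preceded by
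$r\ge0$ rejections multiplies it by $r/(r+1)$. Hence
\begin{equation}
\max_{t\le n}\FDP(t)\le\max_{t\le n}(1-\Pi_t)=1-\Pi_n.
\label{eq:product}
\end{equation}

If $i\notin I_0$, then $Z_i\ge Z_{i-1}$, because $W_i\le W_{i-1}$. If
$i\in I_0$, let $\pi=\Pr(D_i=1\mid\mathcal F_{i-1})$. Conditional validity
gives $\pi\le T_i$. With $r=R_{i-1}$, inequality \eqref{eq:budget} yields
\begin{align}
\E[Z_i\mid\mathcal F_{i-1}]
&=\Pi_{i-1}\Bigl\{(1-\pi)(1-w_i^0)+\pi\frac r{r+1}(1-w_i^1)\Bigr\}\notag\\
&=\Pi_{i-1}\Bigl\{1-w_i^0-\pi\,\frac{1-w_i^0+r(w_i^1-w_i^0)}{r+1}\Bigr\}
\ge Z_{i-1}.
\label{eq:step}
\end{align}
Thus $\E[\Pi_n]\ge\E[Z_n]\ge Z_0=1-\alpha$, and \eqref{eq:product} proves the
claim for a finite sequence. Monotone convergence gives the infinite
case.\qed

\subsection{Proof of Theorem~\ref{thm:adm}}

At position $i$, write $q,r,W$ as in Procedure~\ref{proc:adm}, and put
\[
w^0=(1-1/q)W,\qquad w^1=\min\{W,(q-1)/(q+r)\}.
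\]

\paragraph{Part (i).}
We claim that, at every position,
\begin{equation}
0<W\le\frac q{q+r}.
\label{eq:inv}
\end{equation}
This holds at $i=1$. If it holds at $i$, then $w^0\le w^1\le(q-1)/(q+r)$. For
$i<m$ both numbers are positive, so \eqref{eq:inv} holds at $i+1$ after
either decision. Substitution shows that $T_i$ equals the upper bound in
\eqref{eq:budget}. Theorem~\ref{thm:budget} now gives (i).

We record three further facts. First, $W_m=0$. Second, $0<T_i\le1$. Indeed,
$T_i\le1$ is equivalent to $r(1-w^1)\le(r+1)(1-W)$. This is clear if $w^1=W$,
and otherwise it is the upper bound in \eqref{eq:inv}. Third, call a position
\emph{saturated} if $W=q/(q+r)$. A saturated position has $T_i=1$ and
$w^1<W$, and a rejection with $w^1<W$ makes the next position saturated. So
every hypothesis after such a rejection is rejected.

\paragraph{Part (ii).}
We show that every position is saturated or satisfies
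\begin{equation}
W\ge\frac{\alpha q}{m-r}.
\label{eq:lower}
\end{equation}
Equality holds at $i=1$. A non-rejection multiplies both sides by $(q-1)/q$.
A rejection at $i<m$ either leads to saturation or leaves $W$ unchanged. It
changes the right side to $\alpha(q-1)/(m-r-1)$, which is no larger, since
$q\le m-r$. If a non-rejection has already occurred, then $q<m-r$ and the
decrease is strict. Strictness in \eqref{eq:lower} then persists until
saturation.

At a saturated position, $T_i=1>T_i^{\rm PD}$. At any other position,
$T_i\ge\psi(W)$ because $w^1\le W$. The function $\psi$ is strictly
increasing, so \eqref{eq:psi} and \eqref{eq:lower} prove (ii).

\paragraph{Part (iii).}
The first $s$ hypotheses are rejected, so $\Pi_s=1$ and
$W_s=\min\{\alpha,1-s/m\}$. Each later step has $\pi=T_i$, which gives
equality in \eqref{eq:step}. Since $W_m=0$, we get $\E[\Pi_m]=1-W_s$. No true
discovery follows a false one, so $\FDP(m)=1-\Pi_m$. This proves (iii).

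\paragraph{Part (iv).}
Primes refer to the competitor. Suppose that $D_i'(x)=1$ and $D_i(x)=0$ for
some $x\in(0,1)^m$ and some $i$.

Let $\mathcal T$ be the finite set consisting of zero and all possible
thresholds of Procedure~\ref{proc:adm}. Let $x_l^-$ be its largest element
strictly below $x_l$. For independent uniforms $U_l$, put
\[
Q_l=\begin{cases}x_l,&x_l^-<U_l\le x_l,\\ U_l,&\text{otherwise}.\end{cases}
\]
The $Q_l$ are independent and lie in $(0,1)$ almost surely. They are
marginally valid because $Q_l\ge U_l$. Moreover, $\Pr(Q_l=x_l)>0$, and
$\Pr(Q_l\le t)=t$ for $t\in\mathcal T$. Equality therefore holds in
\eqref{eq:step} at each true null with $p$-value $Q_l$.

\emph{Case 1: Procedure~\ref{proc:adm} rejects nothing before $i$ at $x$.}
Let all hypotheses be true, with $P_l=Q_l$. Then
$\Pr(R_m\ge1)=1-\E[\Pi_m]=\alpha$. When $r=0$, the threshold is
$(W-w^0)/(1-w^0)<1$. So the event
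$\{P_l=x_l\text{ for }l\le i\}\cap\{R_m=0\}$ has positive probability. The
competitor makes a rejection on this event and on $\{R_m\ge1\}$. Hence
$\FDR'>\alpha$.

\emph{Case 2: its first rejection at $x$ is at some $j<i$.}
This rejection leaves the budget unchanged, since otherwise $H_i$ would be
rejected. Let $H_j$ be the only false null, with $P_j=x_j$, and let $P_l=Q_l$
for $l\ne j$. Put $A=\{R_{j-1}=0\}$.

On $A$, the decisions through $j$ are those made at $x$, so $W_j=W_{j-1}$. On
$A^c$, we have $\Pi_{j-1}=0$. In both cases $Z_j=Z_{j-1}$, so $Z$ is a
martingale. On $A$, the product $\Pi_m$ telescopes to $1/R_m$. Therefore
\[
\E[\ind_A/R_m]=\E[\Pi_m]=1-\alpha.
\]
Define the stopping time $\tau$ to be $m$ on $A$ and $j-1$ on $A^c$. On
$A^c$, the competitor has made a rejection by time $j-1$, and all such
rejections are false. On $A$, it makes exactly one true discovery. Thus
$\FDP'(\tau)=1-\ind_A/R_m'$. We have $R_m'\ge R_m$, with strict inequality on
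the event $\{P=x\}\subseteq A$, which has positive probability. Hence
$\E[\FDP'(\tau)]>\alpha$. Both cases contradict the assumption in (iv).

For the final assertion, Case~1 is unchanged. In Case~2, reset $P_j$ to one
on $A^c$. The null $p$-values remain conditionally valid. On $A^c$, the
competitor's decisions before $j$ are unchanged and it does not reject $H_j$,
so its terminal FDP is one. Nothing changes on $A$. Its terminal FDR is thus
$1-\E[\ind_A/R_m']>\alpha$.\qed

\section{Proof of the PRDS result}
\label{app:prds}

\subsection{A pathwise bound}

\begin{lemma}
\label{lem:path}
Fix $I_0$ and nonnegative allocations with $\sum_{i\le m}a_i\le\alpha$. There
are constants $b_u\ge0$, $u\in I_0$, with $\sum_ub_u\le\alpha$ and the
following property. Take any sequence of decisions, compute $T_i$ from it by
\eqref{eq:aug}, and suppose that $T_i>0$ whenever $D_i=1$. Then, for all $t$,
\[
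\FDP(t)\le\sum_{u\in I_0,\ u\le t}\frac{b_uD_u}{T_u}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the constants.}
Let $\epsilon_i=\ind\{i\notin I_0\}$ and $\sigma_i=\sum_{l\le i}\epsilon_l$.
For real $s\ge0$, define the reserve $\Omega_i$ and the released amount $e_i$
by
\[
\Omega_i(s)=\mu_i\frac{s(q_i-1)}{q_i+s},\qquad \Omega_{m+1}(s)=0,\qquad
e_i(s)=a_i+\Omega_i(s)-\Omega_{i+1}(s+\epsilon_i).
\]
The derivative
\[
\Omega_i'(s)=\mu_i\cdot\frac{q_i}{q_i+s}\cdot\frac{q_i-1}{q_i+s}
\]
is nonnegative and nonincreasing in both $s$ and $i$. So $e_i$ is
nondecreasing. Also $e_i(0)\ge a_i-\Omega_{i+1}(1)\ge a_i-\mu_i\ge0$.

Let $u^-$ be the last true null before $u$, or zero if there is none, and put
\[
b_u=\sum_{u^-<i\le u}e_i(\sigma_{i-1}).
\]
By telescoping, $\sum_ub_u\le\sum_{i=1}^me_i(\sigma_{i-1})=\sum_ia_i\le\alpha$.

\emph{Step 2: reduction to one run.}
The FDP does not change at a non-rejection. It is therefore enough to take
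$j\le t$ with $\rho_j=0$ and $D_j=\cdots=D_t=1$, and to prove
\begin{equation}
\FDP(t)-\FDP(j-1)\le\sum_{u\in I_0\cap[j,t]}\frac{b_u}{T_u}.
\label{eq:run}
\end{equation}
Put $n=q_j$, $r_0=R_{j-1}$, $s_0=S_{j-1}$ and $K=n+s_0$. Let $g=1-\FDP(j-1)$,
so that $0\le g\le1$ and $gr_0=s_0$. For $j\le i\le t$, define
\[
v_i=V_i-V_{j-1},\qquad
k_i=S_i+v_i=K-q_i+1,\qquad
\Lambda_i=L_i+\frac{s_0(q_i-1)\mu_i}{K}.
\]
Since $T_j>0$, we have $a_j>0$ and hence $\Lambda_i>0$. Along the run,
\[
q_iT_i=(n+r_0)L_i+r_0(q_i-1)\mu_i,
\]
so $gq_iT_i\le K\Lambda_i$. Since $v_t\le t-j+1$ and $R_t\ge k_t$, we also
have
\[
\FDP(t)-\FDP(j-1)=\frac{v_t-(1-g)(t-j+1)}{R_t}\le g\,\frac{v_t}{k_t}.
\]
Thus \eqref{eq:run} follows once we show that $F_t\ge v_t/k_t$, where
\[
F_i=\sum_{u\in I_0\cap[j,i]}\frac{q_ub_u}{K\Lambda_u},\qquad F_{j-1}=0.
\]

\emph{Step 3: induction along the run.}
Put $X_i=\Omega_i(S_{i-1})+a_i$ if $i=j$ or $i-1\in I_0$, and
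$X_i=X_{i-1}+a_i$ otherwise. In the run, $S_i=S_{i-1}+\epsilon_i$ and
$S_{i-1}\le\sigma_{i-1}$. The functions $e_i$ are nonnegative and
nondecreasing. So each true null $u$ in the run satisfies
\begin{equation}
b_u\ge\sum_{i=j\vee(u^-+1)}^{u}e_i(S_{i-1})=X_u-\Omega_{u+1}(S_u).
\label{eq:bu}
\end{equation}
Let $\gamma_i=\min\{1,X_i/\Lambda_i\}$. We prove, for $j\le i\le t$, that
\[
(\mathrm A_i)\quad F_{i-1}+\frac{q_i\gamma_i}K\ge1-\frac{S_{i-1}}K,
\qquad\qquad
(\mathrm B_i)\quad F_i\ge\frac{v_i}{k_i}.
\]
Since $X_j=\Lambda_j$, statement $(\mathrm A_j)$ holds with equality. Assume
$(\mathrm A_i)$, and also $(\mathrm B_{i-1})$ if $i>j$. We deduce
$(\mathrm B_i)$, and also $(\mathrm A_{i+1})$ if $i<t$.

\emph{Suppose that $i\notin I_0$.} If $i=j$, then $v_i=0$ and $(\mathrm B_i)$
is trivial. Otherwise $F$ and $v$ are unchanged and $k$ increases, so
$(\mathrm B_i)$ follows from $(\mathrm B_{i-1})$. For $i<t$, we have
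$\Lambda_{i+1}\le\Lambda_i+a_{i+1}$, and so
\[
X_{i+1}=X_i+a_{i+1}\ge\gamma_i(\Lambda_i+a_{i+1})\ge\gamma_i\Lambda_{i+1}.
\]
Hence $\gamma_{i+1}\ge\gamma_i$ and $q_{i+1}\gamma_{i+1}\ge q_i\gamma_i-1$.
As $S_i=S_{i-1}+1$, this proves $(\mathrm A_{i+1})$.

\emph{Suppose that $i\in I_0$.} Write $q=q_i$, $k=k_i$, $s=S_i=S_{i-1}$ and
$\Omega=\Omega_{i+1}(s)$. Note that $s_0\le s<k$. By $(\mathrm A_i)$ and
\eqref{eq:bu},
\begin{equation}
F_i\ge1-\frac sK-\frac{q\Omega}{K\Lambda_i}.
\label{eq:F}
\end{equation}
If $q=1$, then $i=t$, $\Omega=0$ and $k=K$, so \eqref{eq:F} is
$(\mathrm B_i)$. Now let $q\ge2$, and put
\[
\mu=\mu_{i+1},\qquad \theta=\frac{q\Omega}{(q-1)\Lambda_i}.
\]
With $\ell=i-j+1$, we have $L_i\ge\ell\mu$, $q-1=n-\ell$ and $k=s_0+\ell$.
Consequently,
\begin{equation}
K\Lambda_i\ge\mu\{(n+s_0)\ell+s_0(n-\ell)\}=\mu nk,\qquad
\Omega=\mu\frac{s(q-2)}{q-1+s}\le\mu\frac{s(q-1)}{q+s}.
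\label{eq:two}
\end{equation}
These bounds give
\[
\theta\le\frac sk\cdot\frac Kn\cdot\frac q{q+s},
\]
which is also true when $\mu=0$. Since $q\le n$ and $s\ge s_0$, we have
$q/(q+s)\le n/K$. Therefore
\begin{equation}
\theta\le\frac sk<1,\qquad \frac{\theta n}K\le\frac q{q+s}.
\label{eq:theta}
\end{equation}
Using $K=k+q-1$ in \eqref{eq:F}, we obtain
\begin{equation}
F_i\ge1-\frac sK-\frac{(q-1)\theta}K\ge1-\frac sk=\frac{v_i}{k}.
\label{eq:F2}
\end{equation}
This is $(\mathrm B_i)$.

For $i<t$, we have $X_{i+1}=\Omega+a_{i+1}$ and
$\Lambda_{i+1}\le\Lambda_i+a_{i+1}-s_0\mu/K$. By the definition of $\theta$,
and then by $a_{i+1}\ge\mu$, \eqref{eq:two} and \eqref{eq:theta},
\begin{align*}
X_{i+1}-\theta\Lambda_{i+1}
&\ge(1-\theta)a_{i+1}+\frac{\theta s_0\mu}K-\frac\Omega{q-1}\\
&\ge\mu\Bigl(1-\frac{\theta n}K-\frac s{q+s}\Bigr)\ge0.
\end{align*}
So $\gamma_{i+1}\ge\theta$, and the first inequality in \eqref{eq:F2} gives
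$(\mathrm A_{i+1})$. This completes the induction, and $(\mathrm B_t)$ proves
the lemma.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:prds}}

Put $Y_i=\sum_{j=i-\rho_i}^i(a_j-\mu_i)$, a sum of nonnegative terms.
Rearranging the definitions gives
\[
T_i=(R_{i-1}+1)\Bigl(1+\frac{\rho_i}{q_i}\Bigr)\mu_i
+\Bigl(1+\frac{R_{i-1}}{q_i}\Bigr)Y_i,
\qquad
T_i^\infty=(R_{i-1}+1)\mu_i+Y_i.
\]
Both rules are therefore monotone, and $T_i^\infty\le T_i$. For the first
rule, Lemmas~\ref{lem:path} and~\ref{lem:prds} give
\[
\SupFDR\le\sum_{u\in I_0}b_u\,\E[D_u/T_u]\le\alpha.
\]
For the second rule, fix any $m$ and apply Lemma~\ref{lem:path} to its first
$m$ decisions. Since $D_u/T_u\le D_u/T_u^\infty$, Lemma~\ref{lem:prds} gives
$\E[\max_{t\le m}\FDP(t)]\le\alpha$. Now let $m\to\infty$.

Because $R_{i-1}\ge\rho_i$, we have $T_i\ge T_i^{\rm FB}$ and
$T_i^\infty\ge L_i$. For nonincreasing weights, $\mu_i=a_i$, so both
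thresholds are at least $(R_{i-1}+1)a_i$. The containments follow.\qed

\section{Proofs under arbitrary dependence}
\label{app:arb}

\subsection{Proof of Theorem~\ref{thm:arb}}

\emph{Upper bound.}
For $u\in I_0$, let $G_u$ be the event that the first false discovery is at
$u$, and put $K_u=q_u+R_{u-1}\in\{1,\ldots,m\}$. On $G_u$, we have $V_t=0$
for $t<u$. For $t\ge u$, we have $V_t\le q_u$ and $S_t\ge R_{u-1}$. Hence
\begin{equation}
\sup_t\FDP(t)\le q_u/K_u\quad\text{on }G_u.
\label{eq:first}
\end{equation}
On $G_u$ no earlier true null is rejected, so $u-\rho_u>u^-$. Thus
$P_u\le s_{K_u}$, where $s_k=q_u^{-1}\sum_{u^-<j\le u}\beta_j(k)$. By
Lemma~\ref{lem:arb},
\[
\E\Bigl[\ind_{G_u}\sup_t\FDP(t)\Bigr]
\le q_u\sum_{k=1}^m\frac{s_k-s_{k-1}}k=\sum_{u^-<j\le u}C_j.
\]
Summing over $u\in I_0$ gives $\SupFDR\le C$.

\emph{Lower bound.}
Now put $s_k=q_u^{-1}\sum_{j\le u}\beta_j(k)$. Then $s_k=0$ for $k<q_u$.
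Since $\beta_j(m)\le mC_j$, we also have $s_m\le mC/q_u\le1$.

Let $I_0=\{u,\ldots,m\}$ and $P_u=\cdots=P_m=U$, with $U$ uniform. For
$q_u\le k\le m$, on the event $\{s_{k-1}<U\le s_k\}$, set $P_j=1$ for
$j\le m-k$ and $P_j=0$ for $m-k<j<u$. Outside these events, set all nonnull
$p$-values to one.

Consider the $k$th event. No position $j\le m-k$ is rejected, since
inductively its threshold is $\beta_j(q_j)/q_j\le mC/q_j<1$. A run of
rejections starts at $m-k+1$. Along it, $q_i+R_{i-1}=k$ and
\[
T_i=\frac1{q_i}\sum_{j=m-k+1}^i\beta_j(k).
\]
These thresholds are positive and increase with $i$. Also $T_u=s_k\ge U$,
because $\beta_j(k)=0$ for $j\le m-k$. The run therefore continues to the
end, and $\FDP(m)=q_u/k$. It follows that
\[
\FDR\ge\sum_{k=q_u}^m(s_k-s_{k-1})\frac{q_u}k=\sum_{j\le u}C_j.
\]
If $mC\le1$, take $u=m$.\qed

\subsection{Proof of Corollary~\ref{cor:arb}}

For $k\ge q_j$, take $\beta_j(k)=ka_j/c_j$ in (a), $\beta_j(k)=q_ja_j$ in
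(b), and $\beta_j(k)=ka_j/\bar c$ in (c). These give the stated thresholds,
because $q_i+R_{i-1}\ge q_j$ whenever $j\ge i-\rho_i$. We get $C_j=a_j$ in
(a) and (b), and $C_j=a_jc_j/\bar c$ in (c). So $C=\alpha$ in each case, and
Theorem~\ref{thm:arb} gives control and the claim for $m\alpha\le1$.

The containments follow from $c_j\le c_i$ and $q_j\ge q_i$ for $j\le i$. For
nonincreasing weights, Chebyshev's sum inequality and the identity
$\sum_{q=1}^mh_q=(m+1)h_m-m$ give
\[
\bar c\le\frac1m\sum_{j=1}^mc_j=2-\frac{h_m}m.
\]
For the last assertion of the corollary, take $u=m+1-\lceil m\alpha\rceil$ in
Theorem~\ref{thm:arb}. Then $q_u\ge m\alpha$ and
$\sum_{j\le u}a_j\ge\alpha u/m\ge\alpha(1-\alpha)$.

For (d), we integrate a tail bound, as in \citet{Su}. Let $0<y\le1$. If $G_u$
occurs and $\sup_t\FDP(t)\ge y$, then $K_u/q_u\le1/y$ by \eqref{eq:first}.
Hence
\[
P_u\le\frac{K_uL_u}{\kappa q_u}\le\frac1{\kappa y}\sum_{u^-<j\le u}a_j.
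\]
A union bound gives $\Pr\{\sup_t\FDP(t)\ge y\}\le\alpha/(\kappa y)$.
Therefore
\[
\SupFDR\le\int_0^1\min\Bigl\{1,\frac\alpha{\kappa y}\Bigr\}\,dy
=\frac\alpha\kappa\Bigl(1+\log\frac\kappa\alpha\Bigr)\le\alpha,
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:no}}

Suppose that such a procedure controls the FDR. It makes no rejection while
all $p$-values seen so far equal one. Otherwise its FDR would be one under
the global null with all $P_i=1$.

Put $a=\alpha/m$ and $s=\lceil2h_m\rceil$. Take $m$ so large that
$m>s(s+1)^2$ and $(m+1)a\le1$. Let $I_0=\{s+1,\ldots,m\}$. Use the following
$m+1$ disjoint events, each of probability $a$. All unspecified $p$-values
equal one.
\begin{itemize}
\item For each $k=0,\ldots,s$, set $P_j=0$ for $s-k<j\le s$. Set
$P_{s+1}=(k+1)a$, set $P_l=(k+2)a$ for $s+1<l<m$, and set $P_m=(k+3)a$.
Conventional fallback rejects every true null, so the FDP is at least
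$1-s/m$.
\item For each $l=s+2,\ldots,m$, set $P_l=a$. Conventional fallback rejects
$H_l$, and the procedure rejects no false null. The FDP is one.
\item On one further event, set $P_1=\cdots=P_s=0$ and $P_m=2a$. The last CFB
threshold is at least $(s+1)a/h_m\ge2a$, so the FDP is at least $1/(s+1)$.
\end{itemize}
For each true null, the possible values below one form an initial segment of
$a,2a,3a,\ldots$, and each has probability $a$. So marginal validity holds.
But
\[
\FDR\ge a\Bigl\{(s+1)\Bigl(1-\frac sm\Bigr)+(m-s-1)+\frac1{s+1}\Bigr\}
=\alpha+a\Bigl\{\frac1{s+1}-\frac{s(s+1)}m\Bigr\}>\alpha,
\]
a contradiction.\qed

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{BH}
Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a
practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc.
B}, 57:289--300, 1995.

\bibitem[Benjamini and Yekutieli(2001)]{BY}
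Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in
multiple testing under dependency. \emph{Ann. Statist.}, 29:1165--1188, 2001.

\bibitem[Blanchard and Roquain(2008)]{BR}
G.~Blanchard and E.~Roquain. Two simple sufficient conditions for FDR
control. \emph{Electron. J. Stat.}, 2:963--992, 2008.

\bibitem[Fischer et~al.(2024a)]{FBB}
L.~Fischer, M.~Bofill Roig and W.~Brannath. An exhaustive ADDIS principle for
online FWER control. arXiv:2308.13827, 2024.

\bibitem[Fischer et~al.(2024b)]{FXR}
L.~Fischer, Z.~Xu and A.~Ramdas. An online generalization of the
(e-)Benjamini--Hochberg procedure. arXiv:2407.20683, 2024.

\bibitem[Fisher(2024)]{Fisher}
A.~Fisher. Online false discovery rate control for LORD++ and SAFFRON under
positive, local dependence. \emph{Biom. J.}, 66, 2024.

\bibitem[Foster and Stine(2008)]{FS}
D.~Foster and R.~Stine. $\alpha$-investing: a procedure for sequential
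control of expected false discoveries. \emph{J. R. Stat. Soc. B},
70:429--444, 2008.

\bibitem[Goeman(2026)]{Goeman}
J.~Goeman. A uniform improvement of the Benjamini--Hochberg procedure via
e-closure. arXiv:2606.01854, 2026.

\bibitem[Grandhi et~al.(2026)]{GGLS}
A.~Grandhi, W.~Guo, J.~M. Loh and S.~Sarkar. False discovery rate control in
ordered sequential testing: rejection-count and fallback procedures.
arXiv:2611.20490, 2026.

\bibitem[Javanmard and Montanari(2015)]{JM15}
A.~Javanmard and A.~Montanari. On online control of false discovery rate.
arXiv:1502.06197, 2015.

\bibitem[Javanmard and Montanari(2018)]{JM18}
A.~Javanmard and A.~Montanari. Online rules for control of false discovery
rate and false discovery exceedance. \emph{Ann. Statist.}, 46:526--554, 2018.

\bibitem[Kuang et~al.(2026)]{SCORE}
Q.~Kuang, B.~Gang and Y.~Xia. SCORE: a unified framework for overshoot refund
in online FDR control. arXiv:2601.20386, 2026.

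\bibitem[Lynch et~al.(2017)]{Lynch}
G.~Lynch, W.~Guo, S.~K. Sarkar and H.~Finner. The control of the false
discovery rate in fixed sequence multiple testing. \emph{Electron. J. Stat.},
11:4649--4673, 2017.

\bibitem[Ramdas(2026)]{Anchor}
A.~Ramdas. Anchored multiple testing: a transparent use of e-closure to
improve FDR procedures. arXiv:2610.11279, 2026.

\bibitem[Ramdas et~al.(2018)]{SAFFRON}
A.~Ramdas, T.~Zrnic, M.~Wainwright and M.~Jordan. SAFFRON: an adaptive
algorithm for online control of the false discovery rate. In \emph{Proc.
ICML}, 2018.

\bibitem[Su(2018)]{Su}
W.~J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.

\bibitem[Tian and Ramdas(2021)]{TR}
J.~Tian and A.~Ramdas. Online control of the familywise error rate.
\emph{Stat. Methods Med. Res.}, 30:976--993, 2021.

\bibitem[Wiens(2003)]{Wiens}
B.~L. Wiens. A fixed sequence Bonferroni procedure for testing multiple
endpoints. \emph{Pharm. Stat.}, 2:211--215, 2003.

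\bibitem[Xu et~al.(2026)]{XFR}
Z.~Xu, L.~Fischer and A.~Ramdas. Improving online FDR procedures via online
analogs of e-closure and compound e-values. arXiv:2603.24792, 2026.

\bibitem[Xu and Ramdas(2022)]{XR}
Z.~Xu and A.~Ramdas. Dynamic algorithms for online multiple testing. In
\emph{Proc. Mathematical and Scientific Machine Learning}, 2022.
arXiv:2010.13953.

\bibitem[Zhang et~al.(2025)]{eGAI}
Y.~Zhang, Z.~Wei, H.~Ren and C.~Zou. e-GAI: e-value-based generalized
$\alpha$-investing for online false discovery rate control. In \emph{Proc.
ICML}, 2025. arXiv:2506.01452.

\bibitem[Zrnic et~al.(2021)]{ZRJ}
T.~Zrnic, A.~Ramdas and M.~Jordan. Asynchronous online testing of multiple
hypotheses. \emph{J. Mach. Learn. Res.}, 22, 2021.

\end{thebibliography}

\end{document}
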